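\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bolda}{\mathbf{a}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}
\newcommand{\boldy}{\mathbf{y}}
\newcommand{\boldz}{\mathbf{z}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rsys}{R_{\mathrm{sys}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Which Neurons Have a Hamming Code?\\A Cube Law for Coded Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
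\maketitle

\begin{abstract}
A coded neuron classifies a noisy codeword without decoding it. For neurons with $n$ inputs and $\pm1$ weights, one parity bit is known to overcome one erasure, as it does in communication. In communication the next step is the Hamming code, which overcomes one error with about $\log n$ bits.

In this paper we ask which neurons can take that step. The answer depends on the bias. Such a neuron tests membership in a Hamming ball, and if the ball has radius $k$, then the number of parity checks that must be appended to its input is $\min\{k^3,n\}$, up to factors polylogarithmic in $n$. The best rate of a systematic linear code drops from $1$ to $1/2$ at $k=n^{1/3+o(1)}$.

We further show that systematic encoding, which is free in communication, is costly here. Below the threshold, the optimal redundancy of an arbitrary linear code is $k^2$, again up to polylogarithmic factors. The lower bounds allow the coded neuron to have any real weights.
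\end{abstract}

\section{Introduction}
Neural networks that run in hardware must cope with corrupted inputs and faulty synapses. Raviv, Jain, Upadhyaya, Bruck and Jiang~\cite{CodNN} proposed to encode the input of a neuron with a linear code, and to choose new weights under which the neuron answers correctly on the noisy codeword itself. They proved that a single parity bit protects every \emph{binary neuron}, i.e., every neuron with $\pm1$ weights, against one erasure.

The approach was reviewed and developed in~\cite{Huang,Survey}, and a related method that changes only the weights appears in~\cite{Stabilization}. To the best of our knowledge, the general constructions for two erasures, or for one error, duplicate the input. Trade-offs between length and distance were posed as a problem in~\cite{CodNN}, but the role of the bias does not seem to have been examined. The parity code gives no reason to examine it, since it works equally well for every bias.

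Two neighboring lines of work should be mentioned. Function-correcting codes~\cite{FCC} also protect the value of a function rather than the data, and non-systematic versions are studied in~\cite{Rajput}; there the decoder is unrestricted. Closer in spirit, Garg, Kleinberg and Peng~\cite{GKP} showed that reading the entries of a $k$-sparse real vector from a real linear sketch takes about $k^2$ dimensions if the reading is linear. Our sketches are parities, and only the weight of the vector is read.

In this paper we ask \emph{which binary neurons have an analogue of the Hamming code}, that is, a code of rate close to one under which the neuron withstands one error. A binary neuron separates a Hamming ball from its complement. When parity checks are appended to the data, as in~\cite{CodNN}, we find that their number must grow as the cube of the radius~$k$ of that ball, until duplication becomes asymptotically optimal near $k=n^{1/3}$. Table~\ref{table:results} summarizes the results. Below that threshold the costs are very uneven: the first erasure costs one bit, the second costs about $k^3$ bits, and the next $k^2$ cost only a polylogarithmic factor more.

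\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Radius & Systematic & Any linear code\\ \hline\hline
$k^3\ll n/\log^2n$ & $\tilde\Theta(k^3)$ & $\tilde\Theta(k^2)$\\ \hline
$k^3\gg n\log^4n$ & $(1+o(1))n$ & $\Omega(\min\{k^2,n\})$\\ \hline
$k\ge2\sqrt n$ & $(1+o(1))n$ & $(1+o(1))n$\\ \hline
\end{tabular}
\caption{Least redundancy against one error, for radius $k\ge5$. The tilde hides powers of $\log n$.}
\label{table:results}
\end{table}

Section~\ref{section:preliminaries} defines the problem, and Section~\ref{section:codes} constructs two short codes. A quadratic lower bound for all linear codes is given in Section~\ref{section:square}. The main result, a cubic lower bound for systematic codes, is proved in Section~\ref{section:cube}.

\section{Preliminaries}\label{section:preliminaries}
For sets $S,X$ let $\chi_S(X)=(-1)^{|S\cap X|}$, let $S\triangle X$ be their symmetric difference, and let $\1_S$ be the indicator vector of~$S$. For a vector~$\bolda$ we write $\bolda(X)=\sum_{j\in X}a_j$. The base of $\log$ is two, and all constants, including those in asymptotic notation, are absolute.

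\subsection{Framework and problem definition}
We use the model of~\cite{CodNN}. A binary neuron is a function $\tau(\boldx)=\sign(\boldx\boldw^\top-\theta)$ with $\boldx,\boldw\in\{\pm1\}^n$. A linear encoder of length~$m$ is given by sets $S_1,\ldots,S_m\subseteq[n]$ through $E(\boldx)_\ell=\prod_{i\in S_\ell}x_i$. Its \emph{redundancy} is $\rho=m-n$. It is \emph{systematic} if $S_\ell=\{\ell\}$ for $\ell\le n$, in which case the other coordinates are called \emph{checks}. A \emph{solution} $(E,\boldv,\mu)$, with $\boldv\in\bR^m$ and $\mu\in\bR$, computes $\sign(E(\boldx)\boldv^\top-\mu)$. An erasure deletes one term of the inner product, and an error negates one. The solution is \emph{$r$-robust} if it outputs $\tau(\boldx)$ for every~$\boldx$, under any $t$ erasures and $s$ errors with $t+2s\le r$.

If $\tau$ is not constant, we may take $\theta\in\{-n+1,-n+3,\ldots,n-1\}$, and we call $k=(n-1-|\theta|)/2$ its \emph{radius}. There are finitely many noisy sums, so after a small decrease of~$\mu$ none of them is zero. We may then negate the output if necessary, and assume $\theta\ge0$. Identify $\boldx$ with $X=\{i:x_i\ne w_i\}$, so that $\tau(\boldx)=1$ exactly when $|X|\le k$, and absorb the signs $\prod_{i\in S_\ell}w_i$ into~$\boldv$. Robustness now means that all admissible noisy versions of
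\begin{align*}
f(X)=\mu-\sum_{\ell=1}^m v_\ell\,\chi_{S_\ell}(X)
\end{align*}
are negative for $|X|\le k$ and positive for $|X|>k$. In particular, an encoder that serves one neuron serves all neurons of the same radius jointly.

\textbf{Problem Definition:} Determine the least redundancy $\Rsys(n,k,r)$ of a systematic $r$-robust solution for radius~$k$, and the least redundancy $\Rlin(n,k,r)$ of an arbitrary one.

The case $r=2$ is that of one error or two erasures. The linear codes used for binary neurons in~\cite{CodNN} are all systematic. This is a restriction, since a change of basis in the message space does not preserve Hamming balls.

Our constructions use the following form of the minimum distance criterion of~\cite{CodNN}. Let $W(X)$ be the sum of the $v_\ell$ for which $|S_\ell\cap X|$ is odd.

\begin{lemma}\label{lemma:gap}
If $\norm{\boldv}_\infty\le1$, and $W(Y)-W(X)\ge r+1$ whenever $|X|\le k<|Y|$, then $(E,\boldv,\mu)$ is $r$-robust for some~$\mu$.
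\end{lemma}
\begin{proof}
Since $f-2W$ is constant, some $\mu$ gives $f$ the right sign and $|f|\ge r+1$ everywhere. The noise changes $f$ by at most~$r$.
\end{proof}

\begin{example}
For $k=0$, i.e., an AND gate, take a shortened Hamming code with unit weights. Then $W$ is the weight of the codeword, and so $\Rsys(n,0,2)\le\log n+O(1)$.
\end{example}

\begin{example}\label{example:duplicate}
Add a second copy of the input to the parity solution of~\cite{CodNN}. Then $W(X)=2|X|+(-1)^k(|X|\bmod2)$, and so $\Rsys(n,k,2)\le n+1$ for every~$k$.
\end{example}

From now on $1\le k\le(n-1)/2$.

\subsection{Robustness and split pairs}
Say that coordinate $\ell$ \emph{splits} a pair $P\subseteq[n]$ if $|S_\ell\cap P|=1$. The next lemma shows that the pairs form a superimposed code~\cite{KS}.

\begin{lemma}\label{lemma:private}
Let $P,P_1,\ldots,P_t$ be disjoint pairs, where $0\le t\le k-1$. In an $r$-robust solution, at least $r+1$ coordinates split $P$ and split no~$P_i$.
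\end{lemma}
\begin{proof}
Otherwise, erase all such coordinates. Let $X$ consist of one uniformly random element of each~$P_i$, chosen independently, and of $k-t$ fixed elements outside all the pairs. A coordinate that splits some~$P_i$ has mean zero on both $X$ and $X\cup P$. A coordinate that does not split~$P$ has the same value on both. Hence the noisy~$f$ has the same mean on $X$ and on $X\cup P$. However, it is always negative on the former and always positive on the latter.
\end{proof}

Apply this to each of $k$ disjoint pairs against the others. Only two systematic coordinates split a given pair, and therefore
\begin{align}\label{equation:rk}
\Rsys(n,k,r)\ge(r-1)k.
\end{align}

\section{Two Short Solutions}\label{section:codes}
\subsection{Robustness from sparse parity checks}
Estimating Hamming distance by sparse random parities is an idea of Kushilevitz, Ostrovsky and Rabani~\cite{KOR}. One such parity tells weight $k$ from weight $k+1$ with advantage about $1/k$, and about $n^k$ inputs must be handled, which suggests $k^3\log n$ checks. We give the checks small weights, so that the systematic part takes care of distant inputs.

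\begin{theorem}\label{theorem:sysUpper}
For every $r\ge1$ we have $\Rsys(n,k,r)=O((k^3+rk)\log n)$.
\end{theorem}
\begin{proof}
Take $\rho=\lceil2^{19}(k^3+rk)\ln n\rceil$ checks, each containing every element independently with probability $1/(4k)$. Let $\Phi(X)$ be the fraction of checks that have odd intersection with~$X$. Its mean is $q_{|X|}$, where $q_t=\frac12(1-(1-\frac1{2k})^t)$ increases with~$t$. For $0\le j\le k$ we have $(1-\frac1{2k})^k\ge\frac12$ and $1-(1-\frac1{2k})^j\ge\frac j{4k}$, and hence $q_{k+j}-q_k\ge\frac j{16k}$.

By Hoeffding's inequality, $|\Phi(X)-q_{|X|}|$ exceeds $\sqrt{2|X|\ln n/\rho}$ with probability at most $2n^{-4|X|}$. These bounds sum to less than one over the nonempty sets, so we may fix checks for which this never happens. The deviation is then at most $\frac1{64k}$ for $|X|\le2k$, and at most $\frac1{64}$ for $|X|\le34kr$. Consequently, whenever $|X|\le k<|Y|\le34kr$,
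\begin{align*}
\Phi(X)\le q_k+\tfrac1{64k}\quad\mbox{and}\quad\Phi(Y)\ge q_k+\tfrac3{64k}.
\end{align*}
Give weight $1$ to the systematic coordinates and weight $32kr/\rho\le1$ to the checks, so that $W(X)=|X|+32kr\,\Phi(X)$. In the above range $W(Y)-W(X)\ge r+1$. If $|Y|>34kr$ the same holds, since $W(Y)\ge|Y|$ and $W(X)\le k+32kr$. Lemma~\ref{lemma:gap} completes the proof.
\end{proof}

\subsection{Robustness from a sparse generator matrix}
A non-systematic encoder can spread each input bit over exactly the same number of coordinates, which saves about a factor of~$k$. The analysis is a first moment computation of a kind familiar from sparse random matrices (cf.~\cite{Calkin}).

\begin{theorem}\label{theorem:linUpper}
There is a constant $c>0$ such that $\Rlin(n,k,2)=O(k^2\log^2n)$ whenever $k^3\log^2n\le cn$.
\end{theorem}
\begin{proof}
Let $p=\lceil16k\log n\rceil$, $T=kp+2$, $b=\lceil(n+5T\log n)/p\rceil$ and $m=pb$. Then $m-n=O(k^2\log^2n)$. If $c$ is small, then $n$ is large and $m\le2n$.

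Divide the coordinates into $p$ segments of $b$ cells. Each $i\in[n]$ throws one ball into each segment, uniformly and independently, and $S_\ell$ is the set of owners of the balls in cell~$\ell$. With unit weights, $W(X)$ counts the cells that hold an odd number of balls of~$X$. Thus $W(X)\le kp$ for $|X|\le k$. By Lemma~\ref{lemma:gap}, it suffices to show that the expected number of sets $Y$ with $t=|Y|>k$ and $W(Y)\le T$ is less than one. Let $t_0=30k\ln n$.

First let $t\le t_0$, and throw the $tp$ balls of $Y$ one by one. Each lands in an occupied cell with conditional probability at most $t/b$. If $W(Y)\le T$, then at least $(tp-T)/2\ge(t-k)p/4\ge tp/(8k)$ of them do. With $z=\lceil tp/(8k)\rceil$, the probability of this is at most
\begin{align*}
\binom{tp}{z}\Big(\frac tb\Big)^z\le\Big(\frac{8ekt}{b}\Big)^z\le2^{-z}\le n^{-2t},
\end{align*}
since $b\ge16ekt_0$ for small~$c$. Such a $t$ contributes at most $n^{-t}$ to the expectation.

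Now let $t>t_0$. If the number of balls in each segment were Poisson with mean~$t$, the cells would be odd independently, with probability $q=(1-e^{-2t/b})/2\le1/2$. All $p$ numbers would equal $t$ with probability at least $(e\sqrt t)^{-p}\ge n^{-T}$. There are at most $(m+1)^T\le n^{2T}$ words of weight at most~$T$, and so $t$ contributes at most $n^{3T}A_t$, where $A_t=\binom nt(1-q)^m$. We distinguish three cases.
\begin{itemize}
\item[] \textbf{Case 1:} If $t\le b$, then $q\ge0.4t/b$, and $A_t\le n^te^{-0.4tp}\le e^{-0.3t_0p}$.
\item[] \textbf{Case 2:} If $b<t\le n/5$, then $1-q\le2^{-0.8}$ and $\binom nt\le2^{0.73n}$, so $A_t\le2^{-0.07n}$.
\item[] \textbf{Case 3:} If $t>n/5$, then $e^{-2t/b}\le e^{-p/5}\le1/m$, so $A_t\le e\cdot2^{n-m}$.
\end{itemize}
For small $c$, each of these bounds is at most $n^{-4T}$. The expectation is therefore at most $\sum_{t\ge2}n^{-t}+n^{1-T}<1$.
\end{proof}

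\section{A Quadratic Bound for All Linear Codes}\label{section:square}
In this section we show that Theorem~\ref{theorem:linUpper} is nearly tight. We begin by observing that in a code of small redundancy, a few pairs cannot be split by many coordinates.

\begin{lemma}\label{lemma:kernel}
Let $P_1,\ldots,P_t$ be disjoint pairs, where $t\le k$. In a $0$-robust solution, at most $\rho+2k$ coordinates split at least one of them.
\end{lemma}
\begin{proof}
Otherwise fewer than $n-2k$ coordinates remain. The sets that meet all of the remaining $S_\ell$ evenly form a binary space of dimension greater than $2k$, which contains a set $A$ with $|A|>2k$. Let $X$ consist of one random element of each~$P_i$. As in Lemma~\ref{lemma:private}, $\bE f(X)=\bE f(X\triangle A)$. This is impossible, since $|X|\le k<|X\triangle A|$.
\end{proof}

The first half of the next proof adapts Bassalygo's argument for superimposed codes (see~\cite{DR}).

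\begin{theorem}\label{theorem:linLower}
We have
\begin{align*}
\Rlin(n,k,2)\ge\min\{k^2/2-2k,\;n-O(n^{3/4})\}.
\end{align*}
\end{theorem}
\begin{proof}
Assume that $n$ is large, $\rho\le n$, and $\rho<k^2/2-2k$. Let $n'\in\{n-1,n\}$ be even, and fix a perfect matching of~$[n']$. A coordinate is \emph{exclusive} to a pair of the matching if it splits that pair and no other. A pair is \emph{poor} if at most two coordinates are exclusive to it.

Let $P_1,\ldots,P_t$ be poor pairs, with $t\le k$. We claim that at least $k-j+1$ coordinates split $P_j$ and none of $P_1,\ldots,P_{j-1}$. If not, choose for each non-exclusive one among them another pair of the matching that it splits. Together with $P_1,\ldots,P_{j-1}$ this gives at most $k-1$ pairs, and only exclusive coordinates split $P_j$ and none of these, contrary to Lemma~\ref{lemma:private}. Summing over $j$ and using Lemma~\ref{lemma:kernel} gives $tk/2\le\rho+2k$. Hence $t=k$ is impossible, and $t^2\le tk\le4n$. Thus, every matching has at most $2\sqrt n$ poor pairs.

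Now choose the matching uniformly. A coordinate with $|S_\ell\cap[n']|=s$ can be exclusive only if $s$ is odd, and then it is exclusive with probability $s!!\,(n'-s)!!/(n'-1)!!$. This expression is symmetric about $n'/2$ and decreases towards it, so it is at most $3/(n'-1)$ for $3\le s\le n'-3$. The expected number of exclusive coordinates of these sizes is therefore~$O(1)$.

Let $m_i$ count the coordinates for which $S_\ell\cap[n']$ is $\{i\}$ or $[n']\setminus\{i\}$, and let $D=\{i\in[n']:m_i\le1\}$. A pair inside~$D$ is poor, unless it has an exclusive coordinate of the above sizes. Taking expectations,
\begin{align*}
\binom{|D|}{2}\frac1{n'-1}\le2\sqrt n+O(1).
\end{align*}
Hence $|D|=O(n^{3/4})$, and $m\ge2(n'-|D|)$ gives the claim.
\end{proof}

\section{The Cube Law for Systematic Codes}\label{section:cube}
The idea of the cubic bound is as follows. If there are few checks, then there are two weightings of the inputs, one more concentrated than the other, that give the same weight to every check. Sampling from the concentrated one repeats elements more often. Repeated elements cancel in every parity, and so move the checks to the other side of the threshold. We show that as a result, the margin of the neuron must be exponentially smaller under one weighting than under the other. A sum of few parities cannot behave in this way.

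\subsection{Two auxiliary lemmas}
The first lemma provides the difference between the two weightings. It rests on a trace argument, as do rank bounds for perturbed identity matrices (cf.~\cite{Alon}).

\begin{lemma}\label{lemma:vector}
Let $\cK\subseteq\bR^N$ be a subspace of dimension $\delta\ge2$ that is orthogonal to the all-ones vector, and let $1\le u\le N/2$ be an integer. There exist $\bkappa\in\cK$ and $u$-sets $I_+,I_-$ such that
\begin{align*}
\bkappa(I_+)\ge1,\quad\bkappa(I_-)\le-1,\quad\norm{\bkappa}_2^2\le\frac{18N}{u\delta}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto~$\cK$. For a uniform $u$-set~$I$, the second moment matrix of $\1_I$ is $\frac{u(N-u)}{N(N-1)}$ times the identity, plus a multiple of the all-ones matrix. Hence $\bE\norm{\Pi\1_I}_2^2\ge u\delta/(2N)$. Let $I_+$ maximize $\norm{\Pi\1_I}_2$, and let $\boldy=\Pi\1_{I_+}/\norm{\Pi\1_{I_+}}_2^2$. Then $\boldy(I_+)=1$ and $\norm{\boldy}_2^2\le2N/(u\delta)$. By Cauchy--Schwarz, $\boldy(I)\le1$ for every $u$-set~$I$.

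The same argument in $\cK\cap\boldy^\perp$ gives $\boldz$ and $I_-$ with $\boldz(I_-)=1$ and $\norm{\boldz}_2^2\le4N/(u\delta)$. Moreover, $\boldz(I_+)=\langle\boldz,\Pi\1_{I_+}\rangle=0$. Take $\bkappa=\boldy-2\boldz$.
\end{proof}

The second lemma is a form of the partial identification method of Wigderson and Yehudayoff~\cite{WY}. We include a proof for completeness.

\begin{lemma}\label{lemma:sparse}
Let $F=\sum_{S\in\cF}c_S\chi_S$ with $|\cF|\le M$, and let $d=\lfloor\log M\rfloor$. Some set $A$ with $|A|\le d$ satisfies $|F(A)|\ge(2M)^{-d-1}\max|F|$.
\end{lemma}
\begin{proof}
Let $\gamma=\max|c_S|\ge\max|F|/M$, and assume $\gamma>0$. At stage $j=0,1,\ldots$ we hold sets $J'\subseteq J$ with $|J|=j$, such that $\cF_j=\{S\in\cF:S\cap J=J'\}$ has at most $M/2^j$ members, and its largest absolute coefficient $\gamma_j$ is at least $\gamma(2M)^{-j}$.

Let $S^*$ be the set of elements that lie in more than half of the members of~$\cF_j$. If some member $S\ne S^*$ has $|c_S|\ge\gamma_j/(2M)$, add to $J$ an element of $S\triangle S^*$ and set $J'=S\cap J$. At most half of the members survive, and we reach the next stage.

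The process stops at some $j\le d$. At that stage $\gamma_j$ is attained at $S^*$, and $|\sum_{S\in\cF_j}c_S|\ge\gamma_j/2$. This sum is the average of $\chi_{J'}(A)F(A)$ over $A\subseteq J$, and the claim follows.
\end{proof}

\subsection{The main bound}
\begin{theorem}\label{theorem:core}
There is a constant $C$ such that, for all integers $N\le n-4$ and $3\le k\le N^{2/5}$,
\begin{align*}
\Rsys(n,k,2)\ge N-C(N/k)^{3/2}\log^2N.
\end{align*}
\end{theorem}
\begin{proof}
Fix a systematic $2$-robust solution, and assume $\rho\le N$, as otherwise there is nothing to prove.

\textbf{Step 1: An identity.} Write $f(X)=\bolda(X)+g(X)$, where $a_i=2v_i$ for $i\in[n]$, and $g$ is a constant plus a combination of the checks. Erasing the systematic coordinate~$i$ replaces its contribution to $\bolda(X)$ by $a_i/2$, whether or not $i\in X$. Relabel so that $a_1\ge\cdots\ge a_n$, and let $U=\{5,\ldots,N+4\}$. In what follows, $X,Y,Z$ range over subsets of~$U$, and $j$ over its elements. Let $a^*$ be the mean of $a_1,\ldots,a_4$, let $b_j=a^*-a_j\ge0$, and define
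\begin{align*}
h(X)=\bolda(X)+\tfrac12(a_1+a_2)+g(X\cup\{1,2\}).
\end{align*}
On input $X\cup\{1,2\}$, the noisy $f$ equals $h(X)$ if coordinates $1,2$ are erased, and $h(X)+2a^*$ if coordinates $3,4$ are erased. Therefore,
\begin{align}
h(Y)&>0&&\mbox{for }|Y|=k,\label{equation:top}\\
h(X)+2a^*&<0&&\mbox{for }|X|=k-2.\label{equation:bottom}
\end{align}

Let $\cK\subseteq\bR^U$ be the space of vectors that are orthogonal to $\1_U$, to $(a_j)_{j\in U}$, and to $\1_{S_\ell\cap U}$ for every check~$\ell$. Its dimension is $\delta\ge N-\rho-2$. Since $\chi_S(Z\triangle\{j\})=\chi_S(Z)\chi_S(\{j\})$, for every $Z$ the vector with entries
\begin{align*}
\bolda(Z)+a_j+\tfrac12(a_1+a_2)+g\big((Z\triangle\{j\})\cup\{1,2\}\big)
\end{align*}
is orthogonal to~$\cK$. In other words, every $\bkappa\in\cK$ satisfies
\begin{align}\label{equation:identity}
\sum_{j\notin Z}\kappa_jh(Z\cup\{j\})=-\sum_{j\in Z}\kappa_j\big(h(Z\setminus\{j\})+2a_j\big).
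\end{align}
It suffices to prove that $\delta=O((N/k)^{3/2}\log^2N)$. As $k\sqrt N\le(N/k)^{3/2}$, we may assume that $\delta\ge600k\sqrt N$.

\textbf{Step 2: A path of weightings.} Let
\begin{align*}
u=\lceil288kN/\delta\rceil\le289kN/\delta\le\sqrt N/2.
\end{align*}
Lemma~\ref{lemma:vector} gives $\bkappa\in\cK$ with $\norm{\bkappa}_2^2\le1/(16k)$. Its conclusion is symmetric under negation of~$\bkappa$, so we may assume that
\begin{align}\label{equation:sign}
\sum_{\kappa_j<0}b_j\kappa_j^2\ge\sum_{\kappa_j>0}b_j\kappa_j^2.
\end{align}
Let $I=\{j\in I_-:\kappa_j<0\}$. Then $\bkappa(I)\le-1$ and $|I|\le u$, and Cauchy--Schwarz gives $|I|\ge16k$. Let $t=2u\sqrt{k/N}\le\sqrt k$, and for $s\in[0,t]$ define
\begin{align*}
\pi_j(s)=\begin{cases}
s\kappa_j&\mbox{if }\kappa_j\ge0,\\
1+(4t-s)|\kappa_j|&\mbox{if }j\in I,\\
1/N+(4t-s)|\kappa_j|&\mbox{otherwise.}
\end{cases}
\end{align*}
The derivative of $\bpi$ is $\bkappa$, and $0\le\pi_j\le2$. Since $\bkappa(U)=0$, the total weight does not depend on~$s$, and
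\begin{align}\label{equation:mass}
\bpi(U)\le u+1+2t\norm{\bkappa}_1\le3u.
\end{align}
Let $\omega_j=-\kappa_j\pi_j$. Then $\omega_j\ge-t\kappa_j^2$ if $\kappa_j\ge0$, $\omega_j\ge3t\kappa_j^2$ if $\kappa_j<0$, and $\omega_j\ge|\kappa_j|$ if $j\in I$. Hence, whenever $|X|\le k$,
\begin{align}\label{equation:omega}
\bomega(U\setminus X)\ge1-\sqrt k\,\norm{\bkappa}_2-t\norm{\bkappa}_2^2\ge\tfrac12.
\end{align}

\textbf{Step 3: The average margin decays.} Write $\pi^X=\prod_{j\in X}\pi_j$, and let
\begin{align*}
e_i(s)=\sum_{|X|=i}\pi^X,\qquad G(s)=\sum_{|Y|=k}\pi^Yh(Y).
\end{align*}
Let $e_i^{(j)}$ be the part of $e_i$ that comes from sets avoiding~$j$. Using~\eqref{equation:identity}, and then \eqref{equation:bottom} and~\eqref{equation:omega}, we obtain
\begin{align*}
G'&=\sum_{|Z|=k-1}\pi^Z\sum_{j\notin Z}\kappa_jh(Z\cup\{j\})\\
&=\sum_{|X|=k-2}\pi^X\sum_{j\notin X}\omega_j\big(h(X)+2a^*-2b_j\big)\\
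&\le-2\sum_j\omega_jb_j\,e_{k-2}^{(j)}.
\end{align*}
Every $(k-3)$-set that avoids $j$ can be extended by at least $|I|-k\ge k$ elements of $I\setminus\{j\}$, each of weight at least one. Hence $(k-2)e_{k-2}^{(j)}\ge k\,e_{k-3}^{(j)}$. Since $e_{k-2}=e_{k-2}^{(j)}+\pi_je_{k-3}^{(j)}$, it follows that $e_{k-2}/3\le e_{k-2}^{(j)}\le e_{k-2}$. With the bounds on~$\omega_j$ and~\eqref{equation:sign}, this gives
\begin{align*}
\sum_j\omega_jb_j\,e_{k-2}^{(j)}\ge t\,e_{k-2}\Big(\sum_{\kappa_j<0}b_j\kappa_j^2-\sum_{\kappa_j>0}b_j\kappa_j^2\Big)\ge0.
\end{align*}
We conclude that
\begin{align}\label{equation:decrease}
G(t)\le G(0).
\end{align}
Meanwhile, $e_k$ grows. By $\bkappa(U)=0$, \eqref{equation:omega} and~\eqref{equation:mass},
\begin{align*}
e_k'&=-\sum_{|Z|=k-1}\pi^Z\bkappa(Z)=\sum_{|X|=k-2}\pi^X\bomega(U\setminus X)\\
&\ge\frac{e_{k-2}}2\ge\frac{k(k-1)}{18u^2}\,e_k,
\end{align*}
where the last step uses $k(k-1)e_k\le\bpi(U)^2e_{k-2}$. As $e_k(0)>0$, integration gives
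\begin{align}\label{equation:growth}
\ln\frac{e_k(t)}{e_k(0)}\ge\frac{(k-1)k^{3/2}}{9u\sqrt N}=\Omega\big(\delta\,(k/N)^{3/2}\big).
\end{align}

\textbf{Step 4: It cannot decay much.} Let $Y^*$ maximize $h$ among the $k$-subsets of $\{j:\kappa_j<0\}$. The latter set is the support of $\bpi(0)$, and so
\begin{align}\label{equation:start}
G(0)\le h(Y^*)\,e_k(0).
\end{align}
Given any $k$-set $Y$, pair the elements of $Y\setminus Y^*$ with those of $Y^*\setminus Y$. For a collection $A$ of these pairs, let $F(A)$ be the value of $h$ on the $k$-set obtained from $Y$ by swapping along the pairs in~$A$. Each check becomes a parity of~$A$ up to sign, and the rest of $h$ contributes at most $k+1$ parities. Thus $F$ has at most $\rho+k+1\le2N$ terms. It is positive by~\eqref{equation:top}, and it attains the value $h(Y^*)$.

Let $d=\lfloor\log2N\rfloor$. Lemma~\ref{lemma:sparse} provides a $k$-set $Y'$, at most $d$ of these swaps away from~$Y$, with $h(Y')\ge(4N)^{-d-1}h(Y^*)$. Each swap removes an element of weight at most~$2$ and inserts one of weight at least $1/N$, so $\pi^{Y'}\ge(2N)^{-d}\pi^Y$. A given $Y'$ arises from at most $N^{2d}$ sets~$Y$. All terms of $G$ are nonnegative, and so summing over $Y$ at $s=t$ yields
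\begin{align*}
G(t)\ge N^{-2d}(2N)^{-d}(4N)^{-d-1}\,h(Y^*)\,e_k(t).
\end{align*}
By \eqref{equation:decrease} and~\eqref{equation:start}, it follows that $\ln(e_k(t)/e_k(0))=O(\log^2N)$. Comparing with~\eqref{equation:growth} gives the required bound on~$\delta$.
\end{proof}

\subsection{The law for all radii}
\begin{theorem}\label{theorem:main}
For all $1\le k\le(n-1)/2$,
\begin{align*}
\Rsys(n,k,2)&=\Omega\big(\min\{n,\,k^3/\log^4(2k)\}\big),\\
\Rsys(n,k,2)&=O\big(\min\{n,\,k^3\log n\}\big).
\end{align*}
Moreover, as $n\to\infty$, the best rate of a systematic $2$-robust solution tends to $1$ if $k^3=o(n/\log n)$, and to $1/2$ if $k^3/(n\log^4n)\to\infty$.
\end{theorem}
\begin{proof}
The upper bounds, and the claim about rate~$1$, follow from Theorem~\ref{theorem:sysUpper} and Example~\ref{example:duplicate}. For the lower bounds we may assume, by~\eqref{equation:rk}, that $k$ is large. We distinguish three cases.
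\begin{itemize}
\item[] \textbf{Case 1:} If $k\le(n-4)^{2/5}$, apply Theorem~\ref{theorem:core} with $N=\min\{n-4,\lfloor ck^3/\log^4k\rfloor\}$, where $c=(18C)^{-2}$ and $C\ge1$. Since $k^{5/2}\le N\le k^3$, we get $\rho\ge N/2$. If $k^3/(n\log^4n)\to\infty$, then $N=n-4$ gives $\rho\ge(1-o(1))n$.
\item[] \textbf{Case 2:} If $(n-4)^{2/5}<k<2\sqrt n$, let $k'=\lfloor(n/2)^{2/5}\rfloor$, and fix $k-k'$ elements to lie in~$X$. This leaves a systematic $2$-robust solution for radius~$k'$, with $\rho$ checks and $n'\ge n-2\sqrt n$ inputs. Theorem~\ref{theorem:core} with $N=n'-4$ gives $\rho\ge n-O(n^{0.9}\log^2n)$.
\item[] \textbf{Case 3:} If $k\ge2\sqrt n$, then Theorem~\ref{theorem:linLower} gives $\rho\ge n-O(n^{3/4})$.\qedhere
\end{itemize}
\end{proof}

Together with~\eqref{equation:rk} and Theorem~\ref{theorem:sysUpper}, this settles every noise level below the threshold. For $k\le n^{1/3}$ and all $r\ge2$,
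\begin{align*}
\Rsys(n,k,r)=\tilde\Theta(k^3+rk).
\end{align*}
Notice also that all our lower bounds use erasures only. The sum computed under two erasures is the average of the sums computed under the two corresponding single errors. Hence, the bounds for $r=2$ hold whether one asks for protection against two erasures or against one error.

\section{Discussion and Future Research}
We showed that a binary neuron has a systematic analogue of the Hamming code when its radius is below $n^{1/3}$, and has none above it, up to logarithmic factors in the threshold. For arbitrary linear codes, we located the end of the rate-one regime only between $n^{1/3-o(1)}$ and $O(\sqrt n)$. The following problems are left open.
\begin{enumerate}
\item Decide whether a non-systematic code of rate $1-o(1)$ can be $2$-robust for $k=n^\alpha$ with $1/3<\alpha<1/2$.
\item Determine the logarithmic factors in Theorem~\ref{theorem:main}.
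\item Match Theorems~\ref{theorem:sysUpper} and~\ref{theorem:linUpper} with explicit codes.
\item Decide whether the cube law holds for nonlinear checks that are shared by all neurons of radius~$k$.
\end{enumerate}

\end{document}
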